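# Goal-Oriented Sampling Without the Goal: One Pull Policy for Age of Information and Every Cost of Actuation Error, with a Budget Overhead Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**—A destination pulls raw or processed samples of a known $K$-state Markov source over a memoryless erasure link without delay. We ask how much transmission budget is saved by tailoring the sampling policy to the goal. For every budget $c$ and every $\kappa>\theta K$, we show that a single stationary policy of cost at most $\kappa c$ is within a factor $\kappa/(\kappa-\theta K)$ of every pull policy of cost at most $c$. The guarantee holds at once for the age of information (AoI) and for every cost of actuation error (CAE). The CAE is measured in excess of the cost under perfect knowledge, and only the actuator uses the cost matrix. The constant $\theta\in[1,2)$ depends only on the link, and equals one when processing does not raise the cost per delivery. Over such links the threshold $K$ is sharp: for $\kappa<K$, no finite factor holds for all instances. Up to a link-dependent constant, an overhead of $K\log(1/\varepsilon)$ gives the factor $1+\varepsilon$, and the loss vanishes at an overhead of $K$ times a logarithm of the inverse budget. For two-state sources with nonnegative correlation and $\theta=1$, twice the budget matches the optimal AoI and every optimal CAE. Policies that ignore the sample values have no such guarantee at any constant overhead.

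**Index Terms**—Age of information, cost of actuation error, goal-oriented communication, universal sampling, multiplicative performance bound.

## I. Introduction

In goal-oriented communication, an update is valued by its effect on the decisions made at the destination. The cost of actuation error (CAE) expresses this through a matrix that prices each pair of true state and actuation [2]. The sampling policy is then optimized for that matrix. However, a sensor may serve several applications, and their costs may be unknown when it is deployed. It is therefore important to know how much is lost when the sampler does not know the goal.

Pomaje, Jayanth, Bhat and Pappas [1] study a destination that pulls raw or processed samples of a two-state source. They minimize the age of information (AoI) under CAE and cost constraints, using a stationary randomized policy (SRP) in the manner of [3]. Their formula for the CAE depends on the policy only through the delivery probability. It would follow that one policy is best for all cost matrices. Remark 1 shows that the formula fails for sources with memory. The question it suggests remains: can one sampling policy serve every goal, and at what price?

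Recent work fixes the objective before designing the policy. Constrained Markov decision processes are used for the CAE in [4], [5], and randomized sampling and actuation rules are optimized in [6]. In pull-based systems, sampling rates and waiting times have been optimized for binary freshness [7], [8], uncertainty of information [9], and age of incorrect information [10]. The last two works reduce the state to the last sample and its age, as we do.

Simultaneous guarantees are known for functions of age alone. Bedewy, Sun and Shroff [11] use couplings to find queueing policies that minimize all nondecreasing age functionals. Such results do not cover penalties that depend on what was observed. Comparing information over all decision problems goes back to Blackwell [12]. Our bound, which compares against a competitor with fewer resources, has the form introduced by Sleator and Tarjan [13]. We know of no earlier guarantee for one sampling policy over all actuation costs of a general Markov source.

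### A. Contributions

We consider any known irreducible $K$-state source and compare against all non-anticipative pull policies. The actuator minimizes its expected CAE given the delivered samples.

- We introduce *rarity policies*. They idle when the current pair of last sample and age is common, send raw samples when it is uncommon, and send processed samples when it is rare. With budget overhead $\kappa>\theta K$, such a policy is within a factor $\kappa/(\kappa-\theta K)$ for AoI and every excess CAE (Theorem 3).
- For $\kappa<K$, no finite factor is possible, even on an error-free link (Theorem 4). Thus $K$ is the exact worst-case threshold over links with $\theta=1$.
- A multilevel policy makes the loss exponentially small in the overhead. It removes the loss at an overhead logarithmic in the inverse budget, with a link-dependent constant (Theorem 5).
- For two-state sources with nonnegative correlation and $\theta=1$, overhead two already gives no loss (Theorem 6). No constant overhead compensates for ignoring the sample values, even if the goal is known (Theorem 7).

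Section II gives the model, Section III the general results, and Section IV the two-state results. Section V concludes.

## II. The System Model

### A. Source Model

The source $X(n)$ is a stationary irreducible Markov chain on a set $\mathcal X$ of size $K\ge2$. Its transition matrix $P$ is known, and its stationary distribution is $\pi$. The value $X(0)$ is regarded as delivered in slot $0$.

### B. Actions and Channel Model

In each slot $n\ge1$, the destination chooses one of three actions.

| Action $a$ | Cost $c_a$ | Delivery probability $s_a$ |
|---|---|---|
| NS (idle) | $0$ | $0$ |
| SR (raw sample) | $c_{\rm SR}>0$ | $\mu$ |
| SP (processed sample) | $c_{\rm SP}>0$ | $\nu$ |

Here $0<\mu<\nu\le1$, and any baseline idling cost has been subtracted. A delivery reveals $X(n)$ within slot $n$. We represent the link by i.i.d. uniform variables $Z(n)$ on $(0,1]$, independent of the source. Action $a$ succeeds if $Z(n)\le s_a$.

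A *policy* chooses each action from the delivered samples, its past actions and outcomes, and private randomness. Its average cost is
$$\bar C=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[C(n)],$$
where $C(n)$ is the cost in slot $n$.

The costs per delivery are $\gamma_{\rm SR}=c_{\rm SR}/\mu$ and $\gamma_{\rm SP}=c_{\rm SP}/\nu$. Define
$$\theta=1+\Big(1-\frac{\gamma_{\rm SR}}{\gamma_{\rm SP}}\Big)^{+}\frac{\nu-\mu}{\nu(1-\mu)}\in[1,2).\tag{1}$$
The numerical parameters of [1] give $\theta\approx1.17$.

After slot $n$, let $Y(n)$ be the last delivered sample and let $L(n)\ge0$ be the number of slots since its delivery. We call $(Y(n),L(n))$ the *situation*.

Let $\mathcal F_t$ be generated by $X(0),\dots,X(t)$, the entire sequence $Z$, and all private randomness. The source is Markov with respect to $(\mathcal F_t)$. Until its next delivery, a policy learns nothing new about the source. Hence, for every $n\ge t$,
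$$\{\text{no delivery in slots }t+1,\dots,n\}\in\mathcal F_t.\tag{2}$$
For the same reason, the posterior law of $X(n)$ in situation $(y,k)$ is $P^k(y,\cdot)$.

### C. Cost of Actuation Error

A *goal* is a matrix $\delta(x,u)$, where $u$ ranges over a finite set of actuations. We normalize it so that $\min_u\delta(x,u)=0$ for every $x$. This subtracts the cost under perfect knowledge, whose mean does not depend on the policy. In the notation of [1], it replaces $\delta_{i,j}$ by $\delta_{i,j}-\delta_{i,i}$.

Given a posterior $b$, the best actuation has expected CAE
$$g(b)=\min_u\sum_x b(x)\delta(x,u).$$
We evaluate every policy with this actuator. Our guarantees therefore also hold against competitors that use another estimator, such as holding the last sample.

### D. Age of Information and Other Penalties

The AoI of [1] at the beginning of slot $n+1$ is $L(n)+w_{Y(n)}$, where $w_y\ge0$ is a reset value. Unless stated otherwise, $w_y=1$.

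A *penalty* is a function $h(y,k)\ge0$ satisfying
$$h(y,k+1)\ge\sum_zP(y,z)h(z,k),\qquad k\ge0.\tag{3}$$
That is, a sample taken one slot later is no worse on average. Penalties include:

- the CAE $g(P^k(y,\cdot))$ of every goal, because $g$ is concave;
- the entropy of $P^k(y,\cdot)$, used in [9];
- every nonnegative nondecreasing function of age;
- the AoI $k+w_y$ when the reset values differ by at most one, which covers both special cases named in [1].

We write
$$\bar h=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[h(Y(n),L(n))].$$

## III. Optimization Analysis

We first define universality and express every penalty through a common set of probabilities. We then give the policy, its performance bound, and the converse.

### A. Optimization Problem

Fix a budget $c>0$. A policy $\mathsf U$ is **$(\kappa,\Gamma)$-universal** if $\bar C(\mathsf U)\le\kappa c$ and
$$\bar h(\mathsf U)\le\Gamma\,\bar h(\mathsf P)\quad\text{for every penalty }h\text{ and every policy }\mathsf P\text{ with }\bar C(\mathsf P)\le c.$$
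We call $\kappa$ the *overhead*. The policy $\mathsf U$ may depend on the source, the link and $c$, but not on $h$.

Consider minimizing AoI subject to CAE at most $d_0$ and cost at most $c$, as in [1]. Whenever this problem is feasible, $\mathsf U$ has AoI at most $\Gamma$ times its optimum and CAE at most $\Gamma d_0$. The same $\mathsf U$ works for all $\delta$ and $d_0$.

### B. Real-Time Expected Penalty

For $l\ge0$, define the *silence probabilities*
$$q_t(x,l)=\Pr\{X(t)=x,\ \text{no delivery in }t+1,\dots,t+l\},$$
and let $q(x,l)=\liminf_N\frac1N\sum_{t<N}q_t(x,l)$. For a penalty $h$, put $d(x,0)=h(x,0)$ and
$$d(x,l)=h(x,l)-\sum_zP(x,z)h(z,l-1),\qquad l\ge1.$$
By (3), all these coefficients are nonnegative.

**Lemma 1.** *Under any policy,*
$$\mathbb E[h(Y(n),L(n))]=\sum_{l=0}^n\sum_xd(x,l)\,q_{n-l}(x,l).\tag{4}$$
*Consequently $\bar h\ge\sum_{x,l}d(x,l)q(x,l)$, with equality if $q_t$ does not depend on $t$.*

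*Proof.* Let $S=n-L(n)$ be the slot of the last delivery. Telescoping gives
$$h(X(S),n-S)=h(X(n),0)+\sum_{t=0}^{n-1}\mathbf 1\{S\le t\}\big[h(X(t),n-t)-h(X(t+1),n-t-1)\big].$$
By (2), $\{S\le t\}\in\mathcal F_t$. Given $\mathcal F_t$, the bracket has mean $d(X(t),n-t)$. This proves (4). The remaining claims follow from Fatou's lemma and monotone convergence. ∎

It therefore suffices to compare silence probabilities, which do not involve the goal.

**Remark 1.** The proof of [1, Lemma 1] treats the previous estimate as independent of the current state. This fails for sources with memory. Take a symmetric binary source with flip probability $p<1/2$, unit error costs, and an error-free link that may be used in half of the slots. Holding the last sample is the best estimator here. Sampling every second slot gives CAE $p/2$. An SRP with delivery probability $\psi\le1/2$ gives
$$\frac{p(1-\psi)}{\psi+2p(1-\psi)}\ge\frac p{1+2p}>\frac p2 .$$
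With $d_0=p/2$, the general problem is feasible but no SRP is. So the factor-two bound of [1, Theorem 4] does not hold for all Markov sources. We use neither statement.

### C. Rarity Policies

#### 1) Construction

Fix $B>0$. If $\gamma_{\rm SP}\le\gamma_{\rm SR}$, set $R_1=R_2=B/\gamma_{\rm SP}$ and never use SR. Otherwise set
$$R_1=\frac B{\gamma_{\rm SR}},\qquad R_2=\frac{B(\nu-\mu)}{(1-\mu)c_{\rm SP}}<R_1 .$$

Consider a policy that draws each action from a fixed distribution $\alpha(\cdot\mid y,k)$ determined by the current situation. Let $m(y,k)$ be the probability of situation $(y,k)$ in a stationary version of the resulting process. We call it a **rarity policy** if it uses

- NS only when $m(y,k)\ge R_1$;
- SR only when $R_2\le m(y,k)\le R_1$;
- SP only when $m(y,k)\le R_2$.

Let $\bar s(y,k)=\sum_a\alpha(a\mid y,k)s_a$. Then
$$m(y,k+1)=(1-\bar s(y,k))\,m(y,k).\tag{5}$$
Thus $m(y,k)$ is nonincreasing in $k$. After each delivery, the policy idles, then sends raw samples, and then sends processed samples. Either of the first two stages may be empty.

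To start in stationarity, the destination draws an internal situation from its stationary law given $X(0)$. The internal and actual situations agree from the next delivery onward, and $q_t$ is constant for $t\ge0$.

**Lemma 2.** *For every $B>0$, a rarity policy exists. Every rarity policy has cost at most $\theta KB$.*

*Proof.* See Appendix A. ∎

#### 2) Performance Bound

**Theorem 3.** *Let $\kappa>\theta K$. For every source, link and budget $c$, a rarity policy with $B=\kappa c/(\theta K)$ is*
$$\Big(\kappa,\ \frac{\kappa}{\kappa-\theta K}\Big)\text{-universal.}$$

The idea is that a competitor cannot afford to be fresher in most occurrences of a common situation. In a rare situation, the rarity policy already uses the most reliable action.

*Proof.* Lemma 2 gives the cost bound. Let $\mathsf U$ be the rarity policy, and let $\mathsf P$ have cost at most $c$. Run both on the same $X$ and $Z$, with independent private randomness. Primes refer to $\mathsf P$, and $(Y,L)$ denotes the internal situation of $\mathsf U$.

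*Step 1: One slot.* If $\mathsf U$ can use action $a$ in situation $(y,k)$, then for every action $a'$,
$$(s_{a'}-s_a)^+\le(1-s_a)\,\frac{m(y,k)\,c_{a'}}B.\tag{6}$$
For $a={\rm NS}$, this follows from $m(y,k)\ge R_1=B/\min(\gamma_{\rm SR},\gamma_{\rm SP})$. For $a={\rm SR}$, only $a'={\rm SP}$ matters, and (6) is the condition $m(y,k)\ge R_2$. For $a={\rm SP}$, the left side is zero.

*Step 2: How often the competitor is fresher.* Define
$$b_n(y,k)=\Pr\{(Y,L)(n)=(y,k),\ L'(n)<k\},$$
$$c_n(y,k)=\mathbb E\big[C'(n+1)\,\mathbf 1\{(Y,L)(n)=(y,k)\}\big].$$
Given the two actions, $\mathsf P$ succeeds while $\mathsf U$ fails with probability $(s_{a'}-s_a)^+$. The action of $\mathsf U$ uses fresh randomness. Hence (6) gives
$$b_{n+1}(y,k+1)\le(1-\bar s(y,k))\Big(b_n(y,k)+\frac{m(y,k)\,c_n(y,k)}B\Big).$$
Since $b_n(y,0)=0$, induction with (5) yields
$$b_n(y,k)\le\frac{m(y,k)}B\sum_{j=0}^{k-1}c_{n-k+j}(y,j),\qquad n\ge k.$$
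Now $\sum_jc_t(y,j)\le\mathbb E[C'(t+1)]$. Summing over $n$, we obtain
$$\limsup_{N\to\infty}\frac1N\sum_{n=k}^Nb_n(y,k)\le\frac cB\,m(y,k).\tag{7}$$

*Step 3: Silence probabilities.* For $l\le k\le n$, consider the event
$$\{(Y,L)(n)=(y,k),\ L'(n)\ge k\}.$$
It has probability $m(y,k)-b_n(y,k)$, and it belongs to $\mathcal F_{n-k}$ by (2). On this event, $X(n-k)=y$ and $\mathsf P$ has no delivery in $n-l+1,\dots,n$. These events are disjoint for different $(y,k)$. The Markov property therefore gives
$$q'_{n-l}(x,l)\ge\sum_y\sum_{k=l}^n\big(m(y,k)-b_n(y,k)\big)P^{k-l}(y,x).$$
Decomposing the stationary process of $\mathsf U$ by its last delivery gives
$$q(x,l)=\sum_y\sum_{k\ge l}m(y,k)P^{k-l}(y,x).$$
Apply (7) to finitely many $k$, and then let their number grow. This shows that
$$q'(x,l)\ge(1-c/B)\,q(x,l).$$
By Lemma 1, $\bar h(\mathsf P)\ge(1-c/B)\,\bar h(\mathsf U)$ for every penalty. Finally, $c/B=\theta K/\kappa$. ∎

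### D. The Threshold $K$ Is Sharp

The converse uses only *alarm goals*. For $j\in\mathcal X$ and $\beta>0$, let the actuations be the states. Set $\delta(x,j)=1$ for $x\ne j$, set $\delta(j,u)=\beta$ for $u\ne j$, and set all other entries to zero. Then
$$g_j(b)=\min\{1-b(j),\ \beta b(j)\}.\tag{8}$$
By the *error-free link* we mean $\nu=1$, $\mu=1/2$ and $c_{\rm SR}=c_{\rm SP}=1$. It has $\theta=1$, and the delivery rate of any policy is at most its cost.

**Theorem 4.** *Let $K\ge2$ and $0<\kappa<K$, and use the error-free link.*

*(a) For every finite $\Gamma$, there are a $K$-state source and a budget for which no $(\kappa,\Gamma)$-universal policy exists.*

*(b) For $\Gamma<K/\kappa$, the source can be taken symmetric and arbitrarily slow, and the budget arbitrarily small.*

*In both cases, every policy of cost at most $\kappa c$ fails on one of $K$ fixed alarm goals.*

*Proof.* See Appendix B. ∎

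### E. Removing the Remaining Loss

Let $c_{\min}=\min(c_{\rm SR},c_{\rm SP})$ and $\Lambda=\gamma_{\rm SP}/c_{\min}$. The error-free link has $\Lambda=1$.

**Theorem 5.** *For every source, link, budget $c$ and integer $J\ge1$, there is a*
$$\Big(2\Lambda KJ,\ \frac1{1-2^{-J}}\Big)\text{-universal policy.}$$
*If $2^J>c_{\min}/c$, it is $(2\Lambda KJ,1)$-universal. The policy chooses at random, at time zero, one of $J$ stationary policies.*

*Proof.* See Appendix C. ∎

In the second case, one policy is at least as good as every policy of budget $c$, for AoI and for every goal.

## IV. Analysis of Two-State Sources

We return to the source of [1], with transition probabilities $p_{0,1}$ and $p_{1,0}$. When its correlation is nonnegative, there is no loss even at the threshold.

**Theorem 6.** *Let $K=2$, $p_{0,1}+p_{1,0}\le1$ and $\theta=1$. A rarity policy with $B=c$ has cost at most $2c$. Its AoI, and its CAE for every goal, are no larger than those of any policy of cost at most $c$. No smaller overhead achieves this for all such instances.*

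*Proof.* See Appendix D. ∎

A policy is *content-blind* if its actions are independent of the source. Examples are periodic sampling, thresholds on elapsed time alone, and the SRPs of [1].

**Theorem 7.** *Use the error-free link. For all $\kappa,\Gamma\ge1$, there are a two-state source with $p_{0,1}+p_{1,0}\le1$, a goal and a budget $c$ with the following property. Every content-blind policy of cost at most $\kappa c$ has CAE more than $\Gamma$ times the optimum at budget $c$.*

*Proof.* Let $\zeta=1/(4\kappa)$ and $c=2\zeta$. For $0<\eta\le1/2$, let $p_{1,0}=\eta$ and $p_{0,1}=\zeta\eta$. Then $\zeta/2\le\pi_1\le\zeta$. Use the alarm goal with $j=1$ and $\beta=2\eta$.

Consider the policy that transmits one slot after each delivered $1$, and $\lceil1/\zeta\rceil$ slots after each delivered $0$. Its cost is at most $\pi_1+\zeta\le c$. Let it raise the alarm exactly when it has just received a $1$. There are no false alarms. A miss requires a transition from $0$ to $1$ in the last $\lceil1/\zeta\rceil$ slots, which has probability at most $2\eta$. Its CAE is therefore at most $4\eta^2$.

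A content-blind policy of cost at most $\kappa c=1/2$ has $q(1,1)\ge\pi_1/2\ge\zeta/4$. By (8), $d(1,1)=\min\{\eta,2\eta(1-\eta)\}=\eta$. Lemma 1 shows that its CAE is at least $\zeta\eta/4$. The ratio is at least $\zeta/(16\eta)$, which exceeds $\Gamma$ for small $\eta$. ∎

## V. Conclusions

For pull-based monitoring of a known Markov source, we separated the value of the samples from the value of the goal. A sampler that ignores the sample values can lose without bound at any constant overhead. A sampler that ignores the goal needs only an overhead above $\theta K$ to be within a constant factor for AoI and every excess CAE, provided that the actuator uses the goal. Over links with $\theta=1$, the threshold is exactly $K$.

Three questions remain open. When raw deliveries are cheaper than processed ones, our upper threshold is $\theta K<2K$, and we do not know whether $\theta$ can be removed. We also do not know whether the logarithm in the lossless case of Theorem 5 is necessary. Finally, both constructions use fixed-point theorems, and we have not bounded the complexity of computing them.

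## Appendix A: Proof of Lemma 2

*Existence.* Choose an integer $M>1/R_2$, and use SP whenever $L\ge M$. For each choice of $\alpha(\cdot\mid y,k)$ with $k<M$, the triple $(X,Y,\min(L,M))$ is a finite Markov chain. Its transition matrix $Q_\alpha$ is continuous in $\alpha$.

For a distribution $\xi$ on its states, let $m_\xi(y,k)$ be the marginal of the last two coordinates. Map $(\alpha,\xi)$ to the set of pairs $(\tilde\alpha,\xi Q_\alpha)$ in which each $\tilde\alpha(\cdot\mid y,k)$ is supported on the actions allowed at mass $m_\xi(y,k)$. This correspondence on a compact convex set has nonempty convex values and a closed graph. By Kakutani's theorem [14], it has a fixed point.

At the fixed point, $\xi$ is stationary. Its $X$-marginal is $\pi$ because $P$ is irreducible. The rarity conditions hold for $k<M$. For $k\ge M$, monotonicity gives $m(y,k)\le1/(k+1)<R_2$, so SP is allowed.

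*Cost.* Fix $y$. By (5), deliveries from situation $(y,k)$ have rate $m(y,k)-m(y,k+1)$. By telescoping, deliveries from all situations $(y,k)$ of mass at most $R$ have total rate at most $R$.

Hence deliveries that follow sample $y$ have rate at most $R_1$, and the processed ones among them have rate at most $R_2$. If $\gamma_{\rm SP}\le\gamma_{\rm SR}$, their cost, including failed attempts, is at most $\gamma_{\rm SP}R_1=B$. Otherwise it is at most
$$\gamma_{\rm SR}R_1+(\gamma_{\rm SP}-\gamma_{\rm SR})R_2=\theta B.$$
Summing over the $K$ values of $y$ completes the proof. ∎

## Appendix B: Proof of Theorem 4

*(a)* Let $\mathcal X=\mathbb Z_K$ and $c=1/K$. In each slot, the source moves from $x$ to $x+1$ with probability $1-\eta$. Otherwise it is redrawn uniformly. Use the $K$ alarm goals with $\beta=\eta$.

For goal $j$, use the following policy. After receiving $y$, wait the unique number $T\in\{K,\dots,2K-1\}$ of slots with $y+T\equiv j\pmod K$. Raise the alarm exactly when $j$ has just been received. The cost is at most $c$, and there are no false alarms. If no redraw occurred in the last $4K$ slots, the policy has locked onto the visits to $j$, so there is no miss. Its CAE is thus at most $4K\eta^2$.

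Now take any policy of cost at most $\kappa/K$. In a slot without a delivery, every entry of the posterior $b$ is at least $\eta/K$, and some $j$ has $b(j)\ge1/K$. By (8), $\sum_jg_j(b)\ge\eta/K$. Such slots have long-run frequency at least $1-\kappa/K$. Hence some goal has CAE at least $(1-\kappa/K)\eta/K^2$. The ratio to $4K\eta^2$ is unbounded as $\eta\to0$.

*(b)* Let the source keep its state with probability $1-\eta$, and otherwise be redrawn uniformly. Take $\beta=\sqrt\eta$. Fix an integer $T\ge2$, and put $c=1/(KT)+1/T^2$ and $\rho=1-1/K$. We first let $\eta\to0$.

For goal $j$, wait $T$ slots after receiving $j$ and $T^2$ slots after any other value. Raise the alarm while the last sample is $j$. The last sample is wrong with probability at most $\eta T^2$, so it equals $j$ with probability $1/K+O(\eta)$. The cost is therefore
$$\frac1{KT}+\frac{\rho}{T^2}+O(\eta)\le c$$
for small $\eta$. Misses contribute $O(\eta^{3/2})$ to the CAE. Adding the false alarms, the CAE is at most
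$$\frac{\eta\rho}{2K}(T-1)+o(\eta).$$

Now take any policy of cost at most $\kappa c$. For some $j$, along a subsequence of horizons, deliveries of value $j$ have limiting rate at most $\kappa c/K$. Along this subsequence, the lower limit of the time average of $q_t(j,l)$ is at least
$$\frac{1-l\kappa c}K-l\eta .$$
For each fixed $l\ge1$, (8) gives $d(j,l)=\eta\rho+o(\eta)$. By (4), the CAE of goal $j$ is at least
$$\frac{\eta\rho}K\sum_{l\ge1}(1-l\kappa c)^+-o(\eta)\ \ge\ \frac{\eta\rho}{2K}\Big(\frac1{\kappa c}-1\Big)-o(\eta).$$
The error term is uniform over policies, since only finitely many $l$ are used. The ratio of the two bounds tends to $\big(1/(\kappa c)-1\big)/(T-1)$, which tends to $K/\kappa$ as $T\to\infty$. ∎

## Appendix C: Proof of Theorem 5

Put $r=c/c_{\min}$ and $r_j=2^jr$. A policy of cost at most $c$ transmits at rate at most $r$. Call slot $n$ *good* if $Z(n)\le\nu$. Every delivery, under any policy, occurs in a good slot.

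*Step 1: Construction.* There are levels $1,\dots,J$, each with a deadline $D_j$. Level $j$ is *active* in slot $n$ if $n\ge\min_{i\le j}D_i$.

In a good slot $n$, each active level $j$ *receives* $y=X(n)$ and resets $D_j=n+T$. Here $T$ is a random rounding of a parameter $\tau_j(y)\in[1,M]$ to an adjacent integer, with mean $\tau_j(y)$. The rounding coins are independent and indexed by level and slot. The integer $M\ge2$ satisfies $M>1/r_1$. A reset of level $j$ is *binding* if afterward $D_j<D_i$ for all $i<j$.

The source state and the values $\max(D_j-n,1)$ form a finite Markov chain. Its transition matrix $Q_\tau$ is continuous in $\tau$. For a distribution $\xi$ on its states, let $e_j(y)$ be the probability that the next slot has a binding reset of level $j$ with value $y$. Consider the continuous map
$$\xi\mapsto\xi Q_\tau,\qquad \tau_j(y)\mapsto\text{the projection of }\tau_j(y)+e_j(y)-r_j\text{ onto }[1,M].$$
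By Brouwer's theorem it has a fixed point, at which $\xi$ is stationary.

If $\tau_j(y)=M$, the fixed-point condition requires $e_j(y)\ge r_j$. But these binding resets are then at least $M$ slots apart, so $e_j(y)\le1/M<r_j$. This case is therefore impossible, and
$$e_j(y)\le r_j,\qquad\text{with equality if }\tau_j(y)>1.\tag{9}$$

Start the chain from its stationary law given $X(0)$. Let $\mathsf U_j$ use SP exactly when level $j$ is active. It can simulate levels $1,\dots,j$ from its own observations, and its deliveries are the receptions of level $j$. Every reception of level $j$ is also a reception of level $j+1$.

The policy $\mathsf U$ draws $I\in\{1,\dots,J\}$ with $\Pr\{I\ge j\}=2^{1-j}$ and follows $\mathsf U_I$.

*Step 2: Cost.* Each reception of level $j$ ends a run of activity. Charge it to the lowest level $i\le j$ whose deadline started that run. No lower deadline changed between the last reset of level $i$ and the start of the run. That reset was therefore binding. It is charged only once, because level $i$ resets when the run ends.

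By (9), $\mathsf U_j$ has delivery rate at most $K\sum_{i\le j}r_i$. Hence
$$\bar C(\mathsf U)\le\gamma_{\rm SP}K\sum_{j=1}^J2^{1-j}r_j=2\Lambda KJc.$$

*Step 3: Decomposition.* Fix $x$ and $l$. Let $G_j(t)$ be the event that $X(t)=x$ and that $j$ is the highest level with no reception in $t+1,\dots,t+l$. These events are disjoint, and their probabilities $p_j$ do not depend on $t$. The silence probability of $\mathsf U$ is
$$q(x,l)=\sum_{j<J}(1-2^{-j})p_j+p_J.\tag{10}$$

Run a competitor $\mathsf P$ of cost at most $c$ on the same $X$ and $Z$, with independent private randomness. We show that
$$q'(x,l)\ge\sum_{j=1}^J(1-2^{-j})p_j.\tag{11}$$

Fix $j$, $k\ge0$ and $y$, and write $s=t-k\ge1$. Let $H$ be the event that level $j$ receives $y$ in slot $s$. Let $G$ be the part of $G_j(t)$ on which this is the last reception of level $j$ up to slot $t$. The probability of $G$ does not depend on $t$, and these probabilities sum to $p_j$ over $(k,y)$. It suffices to prove that
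$$\limsup_N\frac1N\sum_{t=k+1}^N\Pr\{G,\ \mathsf P\text{ has a delivery in }t+1,\dots,t+l\}\le2^{-j}\Pr\{G\}.\tag{12}$$

*Step 4: Proof of (12).* Put $T^*=\lceil\tau_j(y)\rceil-1$. On $H$, the wait drawn by level $j$ in slot $s$ is $T^*$ or $T^*+1$. Let $D$ be the least deadline of the levels below $j$ after slot $s$, with $D=\infty$ if $j=1$. Let $\sigma$ be the first slot after $s$ in which $\mathsf P$ transmits.

Consider an auxiliary system containing only levels $j$ and $j+1$. Both are reset in slot $s$ with value $y$, and the system uses the same source, link and coins. Let $F$ be the event that:

- $X(t)=x$;
- auxiliary level $j$ receives nothing in $s+1,\dots,t+l$;
- auxiliary level $j+1$ receives something in $t+1,\dots,t+l$.

For $j=J$, omit level $j+1$ and the last condition.

The event $F$ depends only on the source and link after slot $s$, and on the coins of these two levels from slot $s$ onward. Given $X(s)=y$, it is therefore independent of $(H,D,\sigma)$. Let $f=\Pr\{F\mid X(s)=y\}$, which does not depend on $t$.

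We claim that
$$H\cap\{D>s+T^*\}\cap F\ \subseteq\ G\ \subseteq\ H\cap F.\tag{13}$$
On $H$, the true and auxiliary systems agree before slot $D$. On $G$, no slot from $D$ to $t+l$ is good, since level $j$ is active there and receives nothing. On the left-hand event, the same holds because auxiliary level $j$ is active from slot $s+T^*+1\le D$ onward. In both cases, the two systems have the same receptions through slot $t+l$. This proves (13).

Suppose that $G$ holds and $\mathsf P$ has a delivery in $t+1,\dots,t+l$. That slot is good, so level $j$ is inactive in it. Hence $F$ holds together with
$$E_s=H\cap\{\sigma\le\min(D-1,\ s+T^*)\}.$$
If $\tau_j(y)=1$, then $T^*=0$ and $E_s$ is empty, so the left side of (12) is zero.

Now let $\tau_j(y)>1$. On $E_s$, slot $\sigma$ lies after $s$, within $M$ slots of it, and no later than the next reception of level $j$. Different values of $s$ therefore correspond to different transmissions of $\mathsf P$. So the long-run average of $\Pr\{E_s\}$ is at most $r$. By independence, the left side of (12) is at most $rf$.

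A binding reset implies $D>s+T^*$. Thus (9) and (13) give $\Pr\{G\}\ge r_jf=2^jrf$. This proves (12), and summing over $(j,k,y)$ proves (11).

*Step 5: Conclusion.* By (10) and (11), $q'(x,l)\ge(1-2^{-J})q(x,l)$. Lemma 1 gives the first claim.

If $2^J>c_{\min}/c$, then $r_J>1$, and (9) forces $\tau_J(y)=1$ for all $y$. The left side of (12) then vanishes for $j=J$. The coefficient of $p_J$ in (11) becomes one, so $q'(x,l)\ge q(x,l)$. ∎

## Appendix D: Proof of Theorem 6

The cost bound is Lemma 2, and the last claim follows from Theorem 4(b). Put $R=c/\gamma_{\rm SP}$, and let $\mathsf P$ have cost at most $c$.

Choose a subsequence of horizons along which the time-averaged probability of each situation under $\mathsf P$ converges, with limit $m'(y,k)$. Let $m'_\infty=1-\sum_{y,k}m'(y,k)$. Since $\gamma_{\rm SP}\le\gamma_{\rm SR}$,
$$\sum_ym'(y,0)\le R,\qquad(1-\nu)\,m'(y,k)\le m'(y,k+1)\le m'(y,k).$$

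Let $T_y\le\infty$ be the first $k$ with $m(y,k)<m'(y,k)$. If $T_y$ is finite, then $m(y,T_y)<R$, so the rarity policy uses SP from that age onward. Consequently $m(y,k)-m'(y,k)$ is nonnegative for $k<T_y$ and nonpositive for $k\ge T_y$.

*CAE.* Identify a posterior with its probability of state $1$. Since $p_{0,1}+p_{1,0}\le1$, the sequence $P^k(0,1)$ is nondecreasing and $P^k(1,1)$ is nonincreasing. Both converge to $\pi_1$, which we take as their value at $k=\infty$.

Let $\ell$ be the affine function that agrees with $g$ at the endpoints of
$$\big[P^{T_0}(0,1),\ P^{T_1}(1,1)\big].$$
If the endpoints coincide, take a supporting line. By concavity, $g-\ell$ is nonnegative on this interval and nonpositive outside its interior. The sign pattern of $m-m'$ therefore gives
$$\sum_{y,k}(m-m')(y,k)\,(g-\ell)\big(P^k(y,1)\big)-m'_\infty\,(g-\ell)(\pi_1)\le0.$$
Under both policies, the posterior distribution has total mass one and mean $\pi_1$. Hence the terms involving $\ell$ cancel. What remains says that the CAE of the rarity policy is at most the subsequential limit of the CAE of $\mathsf P$, and thus at most its upper limit.

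*AoI.* The same crossing argument applies to $\sum_ym(y,k)$ and $\sum_ym'(y,k)\le R$. Once the first sum is smaller, both of its terms are below $R$, and it decays by the factor $1-\nu$ thereafter. The age under the rarity policy is therefore stochastically no larger than the limiting age under $\mathsf P$. Fatou's lemma gives the comparison of the averages. ∎

## References

[1] R. S. Pomaje, Jayanth S., R. V. Bhat, and N. Pappas, "Age of information minimization in goal-oriented communication with processing and cost of actuation error constraints," arXiv:2508.07865, 2025.

[2] N. Pappas and M. Kountouris, "Goal-oriented communication for real-time tracking in autonomous systems," in *Proc. IEEE ICAS*, 2021.

[3] I. Kadota, A. Sinha, and E. Modiano, "Optimizing age of information in wireless networks with throughput constraints," in *Proc. IEEE INFOCOM*, 2018.

[4] J. Luo and N. Pappas, "Semantic-aware remote estimation of multiple Markov sources under constraints," *IEEE Trans. Commun.*, 2025.

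[5] B. Sun and N. Pappas, "Semantic-aware scheduling in heterogeneous sensor networks with overlapping coverage," arXiv:2612.03916, 2026.

[6] M. Salimnejad, A. Ephremides, M. Kountouris, and N. Pappas, "Optimal sampling and actuation for real-time monitoring of Markov sources," arXiv:2604.00748, 2026.

[7] N. Akar and S. Ulukus, "Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness," arXiv:2310.02223, 2023.

[8] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Utilizing the perceived age to maximize freshness in query-based update systems," arXiv:2601.14075, 2026.

[9] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-information scheduling: A restless multiarmed bandit framework," *IEEE Trans. Inf. Theory*, 2022.

[10] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

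[11] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, 2019.

[12] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[13] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, 1985.

[14] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.
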